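# No Subexponential Exact Compression for AC⁰[p], Assuming Sparse LPN

Claude

*Autonomous unpublished manuscript*

**Abstract**

Natural lower bounds let one compress the truth table of any polynomial-size $\mathsf{AC}^0[p]$ function into a quasipolynomial-size circuit that is right on most inputs. Carmosino, Impagliazzo, Kabanets and Kolokolova, who proved this, asked whether subexponential size can be reached with no errors. We show that it cannot, if sparse Learning Parity with Noise (LPN) is subexponentially hard. Hardness at one constant sparsity forces output size $2^{n^{\Omega(1)}}$. Hardness at growing sparsity forces $2^{\Omega(n/\log n)}$. Under the latter assumption we also determine the tradeoff between size and error, up to polylogarithmic factors in the exponent. Error $2^{-J}$, for $\log^2 n\le J\le n$, requires size $2^{\Omega(J/\log J)}$, and a new unconditional learning algorithm achieves size $2^{J\cdot\mathrm{polylog}\,n}$.

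## 1 Introduction

A compression algorithm receives the $2^n$-bit truth table of an easy function and must print a small circuit for it in time $2^{O(n)}$. Chen et al. [CKK+15] proposed that natural lower bounds [RR97] should give such algorithms. Carmosino, Impagliazzo, Kabanets and Kolokolova [CIKK16] confirmed this for classes containing $\mathsf{AC}^0[p]$.

For $\mathsf{AC}^0[p]$ itself, their theorem leaves a wide gap. If the printed circuit may err on a $1/\mathrm{poly}(n)$ fraction of inputs, it has size $2^{\mathrm{polylog}\,n}$. If it may not err, the best known size is $2^{n-n/\mathrm{polylog}\,n}$ [Sri15]. Whether exact compression to subexponential size is possible was left open in [CIKK16, Section 7]. We give a negative answer.

**Theorem 1.1** (Exact compression: informal version). *Fix a prime $p$. If sparse LPN over $\mathbb F_p$ is subexponentially hard for some constant sparsity, then no efficient algorithm exactly compresses polynomial-size $\mathsf{AC}^0[p]$ functions to size $2^{n^{o(1)}}$. If it is also hard for growing sparsity, then none achieves size $2^{o(n/\log n)}$.*

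The hard functions have a fixed depth. The compressor may be randomized, may print an unrestricted circuit, and may run in time $2^{n^c}$ for any fixed $c$. Some assumption is needed, because $\mathsf P=\mathsf{NP}$ makes optimal compression easy.

Exact and lossy compression turn out to be the two ends of one curve.

**Theorem 1.2** (Size versus error: informal version). *Let $\log^2 n\le J\le n$. Polynomial-size $\mathsf{AC}^0[p]$ functions can be learned from membership queries to error $2^{-J}$ under the uniform distribution in time $2^{J\cdot\mathrm{polylog}\,n}$. If sparse LPN is hard for growing sparsity, then no efficient compressor achieves error $2^{-J}$ with size $2^{o(J/\log J)}$.*

The exponent in the algorithm of [CIKK16] is a polynomial in $J$ whose degree grows with the depth. Ours is linear in $J$.

### 1.1 What natural lower bounds do not give

The usual way to show that a class is incompressible is to place a pseudorandom function in it. That cannot prove Theorem 1.1: the natural property against $\mathsf{AC}^0[p]$ breaks every such function in quasipolynomial time. Nor can we hide the hard part of a function behind inputs that are difficult to find, since the compressor reads the whole truth table. It even has time to try every key or signature short enough to fit in an input.

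We instead construct $\mathsf{AC}^0[p]$ functions whose truth tables look like those of *sparse* functions of very high entropy. The natural property does not separate the two.

This also separates the worst case from the average case for the Minimum Circuit Size Problem over $\mathsf{AC}^0[p]$. The natural property certifies, for at least half of all functions, that they have no small $\mathsf{AC}^0[p]$ circuits. Yet under the growing-sparsity assumption, no efficient test distinguishes polynomial $\mathsf{AC}^0[p]$ complexity from general circuit complexity $2^{\Omega(n/\log n)}$ (Corollary 6.3).

### 1.2 Our techniques

The hard function accepts a pair $(x,w)$ exactly when $w$ is a certain transcript of the evaluation of a pseudorandom function on $x$. The key is wired into the circuit and is much longer than the input. The transcript must be short and checkable in constant depth, and it must be safe to publish for all $x$ at once. We give two constructions.

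With growing sparsity, we use the synthesizer tree of Naor and Reingold [NR99] and publish the value at every node. The levels of the tree can then be checked in parallel. A value is the description of a sparse linear equation, so an $m$-bit input has a transcript of only $O(m\log m)$ bits.

This requires a deterministic replacement for LPN noise, computable in constant depth. We give an $\mathsf{AC}^0$ function whose conditional output distribution, as its input is revealed, changes by a bounded ratio when one symbol changes. Such a distribution can be sampled *exactly* from a slightly noisy input. The noise is then needed only in the security proof.

With constant sparsity, we compose a generator of polynomial stretch with itself $O(\log m)$ times. Each intermediate value is a linear function of the key plus a sparse error. The transcript contains encryptions of the seeds that produce these errors. The verifier decrypts all seeds in parallel using just the linear part, and then recomputes everything.

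For the upper bound we keep the Nisan–Wigderson design used in [CIKK16]. We replace their hardness amplification and hybrid argument by one algebraic decoding step.

### 1.3 Related work

Allender et al. [AHM+08] proved that minimum constant-depth circuit size is hard to approximate if factoring is hard. Their easy instances are large enough to compute pseudorandom functions. To our knowledge, no super-quasipolynomial lower bound for compressing *polynomial-size* $\mathsf{AC}^0[p]$ was known under a standard assumption.

Several ideas that we use have earlier sources.

- Angluin and Kharitonov [AK95] restrict a function to certified inputs in order to make queries useless. The encoded-input pseudorandom functions of Boneh et al. [BIP+18] are a related notion.
- Ding, Jain and Komargodski [DJK25], building on Kim [Kim20], remove LPN noise by chaining independent samples. They obtain weak pseudorandom functions in $\mathsf{NC}^1$ from LPN and encoded-input ones from sparse LPN; see also [DJK26]. This is the closest work to Section 4, which also uses a sequence of independent samples but combines them in constant depth. Candidate weak pseudorandom functions in $\mathsf{AC}^0[2]$ appear in [ABG+14, BCG+21].
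- Composing local generators is a standard technique [IKOS08]. Applebaum and Raykov [AR16] build pseudorandom functions from local functions of growing locality.
- Our decoding step is of the error-locator type used for Reed–Muller codes in [SSV15]. Its analysis rests on an inequality of Nie and Wang [NW15], which Srinivasan [Sri15] applied to compression.

**The remainder of the paper.** Section 2 states the assumptions. Section 3 defines certified generators and builds one from growing sparsity, using a lemma proved in Section 4. Section 5 treats constant sparsity. Section 6 derives the lower bounds, Section 7 gives the learning algorithm, and Section 8 lists open questions.

## 2 Definitions and tools

### 2.1 Circuits and compression tasks

Fix a prime $p$ and write $F=\mathbb F_p$. Constants may depend on $p$, and logarithms are binary unless indicated. Elements of $F$ are *symbols*, coded by $\lceil\log p\rceil$ bits each. Our Boolean functions reject inputs containing an invalid code.

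The following operations have $\mathsf{AC}^0[p]$ circuits of polynomial size and fixed depth:

- selecting an entry of a table by its index;
- comparing integers written in base $p$;
- adding a list of symbols;
- finding the most frequent symbol in a list, provided it fills at least $3/4$ of the list [Ajt83].

An algorithm *compresses $f:\{0,1\}^n\to\{0,1\}$ to size $S$ with error $\epsilon$* if, given the truth table of $f$, with probability at least $2/3$ it prints a fan-in-two circuit of size at most $S$ that differs from $f$ on at most an $\epsilon$ fraction of inputs. Compression with $\epsilon<2^{-n}$ is *exact*.

Two distributions are *$(T,\alpha)$-indistinguishable* if no circuit of size $T$ distinguishes them with advantage more than $\alpha$. By averaging, this covers randomized circuits too.

### 2.2 Sparse LPN

In *noise of rate $\eta$*, each coordinate independently is a uniform symbol with probability $\eta$, and is zero otherwise.

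**Definition 2.1** (Hard matrices). A matrix $A\in F^{Q\times N}$ is *$\delta$-hard* if $As+e$ is $(2^{N^\delta},2^{-N^\delta})$-indistinguishable from uniform. Here $s\in F^N$ is uniform and $e$ is noise of rate $N^{-\delta}$.

The statement $\mathrm{SLPN}(N,k,Q,\delta)$ says that a matrix with $\lfloor Q\rfloor$ independent uniform rows of Hamming weight $k$ is $\delta$-hard with probability at least $1-N^{-\delta}$.

Exceptional matrices must be allowed, since for constant $k$ two rows coincide with inverse polynomial probability.

**Assumption A** (Constant sparsity). There are $k$ and $0<\delta<1$ such that $\mathrm{SLPN}(N,k,N^{1+\delta},\delta)$ holds for all large $N$.

**Assumption B** (Growing sparsity). There are $k_*$ and $0<\delta<1$ such that $\mathrm{SLPN}(N,k,N^{\delta k},\delta)$ holds for all large $N$ and all $k_*\le k\le N^\delta$.

Assumption A is a subexponential form of Alekhnovich's assumption [Ale03]. Assumption B implies A and has been studied less. In both, $\delta$ may be arbitrarily small. The number of samples is then far below the threshold $N^{k/2}$, and the attacks we know take time $\exp(N^{1-O(\delta)})$. See [RRS17, KMOW17, BBTV24] for algorithms and evidence of hardness.

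An *address* is a tuple $a=(a_1,\dots,a_k)\in(F^b)^k$. For a secret $s:[k]\times F^b\to F$, put
$$\langle a,s\rangle=\sum_{j=1}^k s(j,a_j).$$
Thus an address is a row of weight $k$ and length $N=kp^b$, and a list of addresses is a matrix.

**Lemma 2.2** (Random addresses). *Let $N=kp^b$. Suppose $\mathrm{SLPN}(N,k,Q,\delta)$ holds and $\lfloor Q\rfloor\ge2(ep)^kQ'$. Then a list of $Q'$ independent uniform addresses is $\delta$-hard with probability at least $1-2N^{-\delta}$.*

*Proof.* A random row of weight $k$ is an address with probability
$$\frac{p^{bk}}{\binom Nk(p-1)^k}\ge(ep)^{-k}.$$
By Markov's inequality applied to the waiting time, $\lfloor Q\rfloor$ rows include $Q'$ addresses with probability at least $1/2$. Conditioned on this, the first $Q'$ of them are independent and uniform. Deleting rows from a hard matrix leaves it hard. ∎

## 3 Certified generators

Let $d_0$ be a sufficiently large constant depending only on $p$.

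**Definition 3.1** (Certified generator). An *$(m,\ell)$-certified generator* of size $s$ and security $(T,\alpha)$ is a pair of distributions, Real and Ideal, on Boolean functions of $\ell$ bits with these properties.

**Efficiency:** Every function in the support of Real has an $\mathsf{AC}^0[p]$ circuit of depth $d_0$ and size $s$.

**Entropy:** No function has probability more than $2^{-2^m}$ under Ideal.

**Indistinguishability:** The truth tables drawn from Real and Ideal are $(T,\alpha)$-indistinguishable.

In the next two theorems, the exponent of the size depends on $c$, but $C$ does not.

**Theorem 3.2.** *Under Assumption B there is a constant $C$ with the following property. For every $c\ge1$, all large $n$, and $\log n\le m\le n$, there is an $(m,\ell)$-certified generator with $\ell\le Cm\log m$, size $n^{O(1)}$ and security $(2^{n^c},1/n)$.*

**Theorem 3.3.** *Under Assumption A there is a constant $C$ with the following property. For every $c\ge1$, all large $n$, and $\log^2n\le m\le n^{1/C}$, there is an $(m,\ell)$-certified generator with $\ell\le m^C$, size $n^{O(1)}$ and security $(2^{n^c},1/n)$.*

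Theorem 3.3 is proved in Section 5. Theorem 3.2 uses the following lemma, proved in Section 4.

**Lemma 3.4** (Noise removal). *For all large $h$ there are $W\le h^3$ and a function $G:F^W\to F$, computable in $\mathsf{AC}^0$ with fixed depth and size $\mathrm{poly}(h)$, with the following property.*

*Let $A$ have $Q$ rows, all nonzero. Suppose $As+e$ is $(T,\alpha)$-indistinguishable from uniform for some noise rate $\eta\le h^{-4}$. Then, for independent uniform secrets $s_1,\dots,s_W$, the vector*
$$\big(G(\langle a,s_1\rangle,\dots,\langle a,s_W\rangle)\big)_{a\text{ a row of }A}$$
*is $(T-O(Q),\ W\alpha+2Q2^{-h})$-indistinguishable from uniform.*

*Proof of Theorem 3.2.* Let $\kappa=\max(k_*,\lceil3/\delta\rceil)$. Let $b$ be least with $p^{\delta b}\ge n^{c+8}$, and let $t\ge0$ be least with $2^tb\ge m$. Then $p^b=n^{O(1)}$ and $2^tb\le2n$. For $0\le j\le t$ put
$$k_j=\kappa2^j,\qquad N_j=k_jp^b,\qquad Q_j=p^{2^jb}.$$

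Take $G$ from Lemma 3.4 with $h=n^2$. A *level-$j$ key* is a tuple $K=(s_1,\dots,s_W)\in F^{WN_j}$ of secrets. Write
$$\Phi(K,a)=G(\langle a,s_1\rangle,\dots,\langle a,s_W\rangle).$$
Applied to a tuple of keys, $\Phi$ returns one symbol for each key.

We define *tag functions* $\tau_j:F^{2^jb}\to(F^b)^{k_j}$, whose values are addresses. The function $\tau_0$ is a uniform table. For $j<t$, choose an independent uniform tuple $\mathbf K_j$ of $k_{j+1}bWN_j$ level-$j$ keys, and set
$$\mathbf K_j(x)=\Phi(\mathbf K_j,\tau_j(x)),\qquad \tau_{j+1}(x,y)=\Phi(\mathbf K_j(x),\tau_j(y)).\tag{1}$$
The string $\mathbf K_j(x)$ is read as a tuple of $k_{j+1}b$ keys, so $\tau_{j+1}$ has the required length.

An input to $f$ consists of a string $x\in F^{2^tb}$ and a claimed tag for each of its aligned blocks of length $2^jb$, for $0\le j\le t$. The function $f$ accepts if every claimed tag is the value of $\tau_j$ on its block. This defines Real. Ideal is defined by the same rule, with independent uniform tables $\tau_0,\dots,\tau_t$.

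**Length.** The input has $(1+\kappa(t+1))2^tb$ symbols. If $t\ge1$, then $2^tb<2m$. If $t=0$, then $b=O(\log n)$ is at most $m\log m$ for large $n$. In both cases $\ell\le Cm\log m$, with $C$ independent of $c$.

**Efficiency.** Check the level-0 tags by table lookup. Check each other tag by applying (1) to the two claimed tags below it. All checks run in parallel, and by induction they all pass exactly when all tags are correct. One application of $\Phi$ consists of lookups, sums and $G$. The hard-wired data have size $n^{O(1)}$.

**Entropy.** The function $f$ accepts one input for each $x$, so it determines $\tau_t$. Under Ideal, this table is uniform among at least $2^{2^m}$ possibilities.

**Indistinguishability.** In hybrid $j$, the tables $\tau_0,\dots,\tau_j$ are independent and uniform, and the later ones are given by (1). Hybrid 0 is Real and hybrid $t$ is Ideal.

For large $n$ we have $k_*\le k_j\le N_j^\delta$ and
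$$N_j^{\delta k_j}\ge Q_j^3\ge2(ep)^{k_j}Q_j.$$
By Lemma 2.2, in hybrid $j$ the list of values of $\tau_j$ is $\delta$-hard except with probability $2n^{-9}$. Fix $\tau_0,\dots,\tau_j$ for which it is hard. Its noise rate is at most $n^{-8}=h^{-4}$, so Lemma 3.4 applies.

First replace the table $x\mapsto\mathbf K_j(x)$ by a uniform table, one output coordinate at a time. The keys $\mathbf K_j(x)$ are now independent and uniform. Next, for each $x$ and each output coordinate, replace the table $y\mapsto\Phi(\mathbf K_j(x),\tau_j(y))$ by a uniform one. The result is hybrid $j+1$.

This uses the lemma $2^{O(n)}$ times. Each time, a circuit of size $2^{n^2}$ computes the truth table of $f$ from the challenge vector. This is well within the available size $2^{n^{c+8}}$. Each use costs advantage $2^{-n^2+O(n)}$. Over all $t$ levels, the total is less than $1/n$. ∎

## 4 Noise removal in AC⁰

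We now prove Lemma 3.4.

### 4.1 The function G

Let $\lambda=\lceil\log_p(2h)\rceil$ and $\theta=p^{-\lambda}$, so that $1/(2ph)<\theta\le1/(2h)$.

The input of $G$ consists of layers $y_0,\dots,y_h$, each with $w=1+h\lambda$ symbols. Hence $W=(h+1)w\le h^3$. Layer $t$ contains a *value* $v_t\in F$ and $h$ groups of $\lambda$ symbols. We say that *flag $(t,i)$ is raised* if the $i$th group of layer $t$ is all zero. On a uniform input, the flags are raised independently with probability $\theta$.

Call $R\in\{0,\dots,h\}$ *complete* if, for every $1\le i\le R$, some flag $(t,i)$ with $1\le t\le R$ is raised. In particular, $0$ is always complete. Define
$$G(y_0,\dots,y_h)=v_R,\quad\text{where }R\text{ is the largest complete index.}$$
This is an $\mathsf{AC}^0$ function of fixed depth. On a uniform input,
$$\Pr[h\text{ is complete}]\le(h\theta)^h\le2^{-h}.\tag{2}$$

Let $\pi_t(y_0,\dots,y_t)$ be the distribution of $G$ when the remaining layers are uniform. Then $\pi_{-1}$ is the uniform distribution $U$ on $F$. For $t\ge0$,
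$$\pi_t=(1-q)\,\mathbf 1_{v_R}+q\,U.\tag{3}$$
Here $R$ is the largest complete index not exceeding $t$, $\mathbf 1_{v_R}$ is the point mass at $v_R$, and $q$ is the conditional probability that some index above $t$ is complete.

**Claim 4.1** (Smoothness). *Let $0\le t<h$. Changing one symbol of $y_t$ changes each probability in $\pi_t$ by a factor of at most $\Lambda=p/\theta^2$.*

*Proof.* The two prefixes differ in at most one flag.

Suppose $t$ is complete for at least one of them. Then, for either prefix, at most one $i\le t$ lacks a raised flag in layers $1,\dots,t$. Raising $(t+1,i)$, if needed, and $(t+1,t+1)$ makes $t+1$ complete. So $q\ge\theta^2$ for both prefixes, and all probabilities in (3) lie in $[\theta^2/p,1]$.

Now suppose $t$ is complete for neither. Then $R<t$ and $v_R$ are the same for both. If no flag changes, the two distributions are equal. Otherwise, say $(t,i)$ is raised only in the first prefix, and let $q$ and $q'$ be the two probabilities in (3).

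The event that some index above $t$ is complete is increasing in the flags. Once $(t+1,i)$ is raised, this event does not depend on $(t,i)$. Therefore $\theta q\le q'\le q$. Each symbol other than $v_R$ has probability $q/p$ or $q'/p$. The probability of $v_R$ lies in $[1/p,1]$ in both cases. ∎

### 4.2 Sampling from a noisy layer

**Claim 4.2.** *Let $0\le t<h$ and fix $y_0,\dots,y_{t-1}$. There are distributions $\rho(z)$ on $F$, for $z\in F^w$, such that*
$$\mathbb E_e\,\rho(y_t+e)=\pi_t(y_0,\dots,y_t)\quad\text{for all }y_t,$$
*where $e$ is noise of rate $\eta$. Moreover, $\mathbb E_z\,\rho(z)=\pi_{t-1}(y_0,\dots,y_{t-1})$ for uniform $z$.*

*Proof.* Let $E_j$ average a function on $F^w$ over coordinate $j$. Adding noise acts by the operator
$$\mathcal T=\prod_{j=1}^w\big((1-\eta)I+\eta E_j\big).$$
The $E_j$ are commuting projections, so
$$\mathcal T^{-1}=(1-\eta)^{-w}\prod_{j=1}^w(I-\eta E_j).$$
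Put $\rho=\mathcal T^{-1}\pi_t$, separately for each output symbol. This operator preserves constants and uniform averages. So the entries of $\rho(z)$ sum to one, and both identities hold.

It remains to check nonnegativity. Let $g(z)$ be the probability that $\pi_t$ gives to one fixed symbol when $y_t=z$. By Claim 4.1, $\big(\prod_{j\in S}E_j\big)g(z)\le\Lambda^{|S|}g(z)$ for every $S\subseteq[w]$. Expanding the product gives
$$(1-\eta)^w\,\mathcal T^{-1}g(z)\ge g(z)\big(2-(1+\eta\Lambda)^w\big).$$
The right side is nonnegative for large $h$, since $\eta\Lambda w=O((\log h)/h)$. ∎

*Proof of Lemma 3.4.* For a row $a$, split $(\langle a,s_1\rangle,\dots,\langle a,s_W\rangle)$ into layers $y_0(a),\dots,y_h(a)$. For $-1\le t<h$, define $H_t$ as follows: choose the secrets, and then, independently for each row $a$, output a sample of $\pi_t(y_0(a),\dots,y_t(a))$. Thus $H_{-1}$ is uniform.

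We can sample $H_{h-1}$ by evaluating $G$ with a fresh uniform last layer in every row. This changes the output of a row only if $h$ is complete before or after the replacement. The layers of any one nonzero row are uniform. By (2), $H_{h-1}$ is therefore within statistical distance $2Q2^{-h}$ of the vector in the lemma.

Let $0\le t<h$. By Claim 4.2, $H_t$ is obtained by sampling $\rho(y_t(a)+e(a))$ in each row, with independent noise vectors $e(a)$. Here $\rho$ depends only on the earlier layers of that row.

The noisy layer, taken over all rows, consists of $w$ independent vectors of the form $As+e$. Replace them one at a time by uniform vectors. By the second identity of Claim 4.2, the result is $H_{t-1}$.

In each replacement, fix all other randomness by averaging. Each output symbol is then a function of one challenge symbol, so the reduction adds $O(Q)$ gates. There are at most $W$ replacements in all. ∎

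## 5 Certified generators from constant sparsity

We prove Theorem 3.3. Let $k$ and $\delta$ be as in Assumption A.

### 5.1 Construction

**Parameters.** Starting from a length $m_0$, put
$$b_i=\lfloor m_i/2\rfloor,\qquad g_i=\lfloor\delta b_i/2\rfloor,\qquad m_{i+1}=m_i+g_i,\qquad\eta_i=(kp^{b_i})^{-\delta}.$$
Choose the least $m_0$ with $p^{\delta b_0}\ge n^{c+8}$, so $m_0=O(\log n)$. Let $t$ be least with $m_t\ge m$, and write $M=m_t\le2m$. Since $g_i\ge\delta m_i/8$ for large $n$, we have $t=O(\log m)$.

Let $\Delta$ be the number of vertices of the complete $(k+2)$-ary tree of height $t$. Put $\sigma=4M^2$ and $R=4M\Delta$. A *record* has three fields:

- an *address field* of $kM$ symbols;
- a *seed* of $\sigma$ symbols;
- a *pad* of $R\sigma$ symbols.

Let $w$ be its total length. Both $\Delta$ and $w$ are polynomial in $m$, with exponents depending only on $k$ and $\delta$. Choose $C$ so that $tw$ and $\Delta(M+w)\lceil\log p\rceil$ are at most $m^C$. By hypothesis, $m^C\le n$.

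**Words.** A *level-$i$ name* is a string $x\in F^{m_i}$. It has a *word* $Z_i(x)$ consisting of records numbered $i,\dots,t$. Record $i$ is its *own record*. The address field, seed and pad of $x$ are those of its own record. The table $Z_0$ is uniform, has size $n^{O(1)}$, and is the only key.

Code the elements of $[k]$ by $\iota=\lceil\log_pk\rceil$ symbols. Write a level-$(i+1)$ name as $x=(u,y)$, where $|y|=b_i+\iota+g_i\le m_i$. It has $k+2$ children at level $i$:

- Its *address child* is $y$ padded with zeros. The first $kb_i$ symbols of this child's address field form an address $a(y)=(a_1,\dots,a_k)$.
- Its *data children* are $(u,j,a_j)$, for $j\in[k]$.
- Its *seed child* is the prefix of $x$ of length $m_i$.

Define
$$Z_{i+1}(x)=\sum_{j=1}^kZ_i(u,j,a_j)\big|_{\text{records }i+1,\dots,t}\;+\;e(x),\tag{4}$$
where $e(x)$ is computed from the seed of the seed child, as follows.

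**Noise.** Let $\lambda=\lceil\log_p(tw)\rceil\le M$, and index the coordinates in (4) by distinct elements of $F^\lambda$. Put
$$\mu_i=p^{g_i+\lambda}\ln\frac1{1-\eta_i}\le2pn\cdot p^{-\delta b_i/2}\le1.$$

Read the first $3M$ symbols of the seed as an integer, and compare it with fixed thresholds to obtain $\nu\in\{0,\dots,M\}$. The thresholds can be chosen so that, for a uniform seed, the statistical distance of $\nu$ from $\mathrm{Poisson}(\mu_i)$ is at most
$$(M+1)p^{-3M}+\frac1{(M+1)!}\le p^{-2M}.$$

The remaining symbols supply $M$ triples in $F^{g_i}\times F^\lambda\times F$. Let $x'$ be the last $g_i$ symbols of $x$. Coordinate $r$ of $e(x)$ is the sum of the symbols $v$ over those of the first $\nu$ triples that have the form $(x',r,v)$.

This sampler has fixed depth, and $e(x)$ always has at most $M$ nonzero coordinates. If $\nu$ were exactly Poisson, each pair $(x',r)$ would be hit independently with probability $\eta_i$, and each pair that is hit would receive a uniform symbol. Summing the error over the at most $p^M$ seeds gives the following.

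**Claim 5.1.** *If the level-$i$ seeds are independent and uniform, then the whole table $e$ at level $i+1$ is within statistical distance $p^{-M}$ of noise of rate $\eta_i$.*

**The function.** The *label* of a level-$i$ name is
$$L_i(x)=\big(\text{address field},\ \ \text{pad}+(\text{seed repeated }R\text{ times})\big).$$
An input to $f$ assigns a name and a label to every vertex of the complete $(k+2)$-ary tree of height $t$, with leaves at level 0. The function accepts if both of these conditions hold:

1. The names of the children of every internal vertex follow the rules above, using the claimed label of its address child.
2. Every claimed label is the true label of the corresponding name.

The input length is at most $m^C$. This defines Real. Ideal is defined by the same two conditions, with independent uniform tables $L_0,\dots,L_t$.

### 5.2 Analysis

**Entropy.** Exactly one input is accepted for each root name. So $f$ determines $L_t$, which under Ideal is uniform among at least $2^{2^m}$ tables.

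**Efficiency.** Condition 1 is a conjunction of equalities between symbols. Suppose it holds.

For a vertex $v$ at level $i$, let $D(v)$ be the set of vertices reachable from $v$ through data children, including $v$. If the names below $v$ are its true descendants, then unrolling (4) shows that the own record of $v$ is
$$\underbrace{\sum_{\text{leaves }v'\in D(v)}Z_0(v')\big|_{\text{record }i}}_{B(v)}\;+\sum_{\text{internal }v'\in D(v)}e(v')\big|_{\text{record }i}.\tag{5}$$
The second sum has at most $M\Delta=R/4$ nonzero coordinates.

The circuit performs four steps, each at all vertices in parallel.

1. Compute $B(v)$ by lookups and sums.
2. Subtract the pad field of $B(v)$ from the second part of the claimed label. For each seed position, take the symbol occurring in at least $3/4$ of its $R$ copies. If there is none, the result may be arbitrary.
3. Compute $e(v)$, for internal $v$, from the seed decoded at its seed child.
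4. Compute a record by (5), derive its label, and compare it with the claimed label.

It accepts if all comparisons succeed. Its depth is fixed and its size is $n^{O(1)}$.

If all claimed labels are true, then by (5) step 2 recovers every seed, and the circuit accepts.

Conversely, suppose some label is false, and let $v$ be a lowest vertex with a false label. All labels strictly below $v$ are true, so the names below $v$ are its true descendants. Step 2 therefore recovers every seed strictly below $v$. These are the only seeds used in (5) at $v$. So step 4 computes the true label of $v$, and the circuit rejects.

**Indistinguishability.** In hybrid $i$, the tables $L_0,\dots,L_{i-1}$ and $Z_i$ are independent and uniform. The later words and the remaining labels follow the construction. Hybrid 0 is Real and hybrid $t$ is Ideal.

In hybrid $i$, the level-$i$ pads are used only in the labels $L_i$. Hence $L_i$ is uniform, and is independent of the level-$i$ seeds and of records $i+1,\dots,t$.

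The addresses $a(y)$ are determined by $L_i$, and they are independent and uniform. There are $O(p^{(1+\delta/2)b_i})$ of them. By Assumption A and Lemma 2.2, they form a $\delta$-hard matrix $A$ except with probability $2n^{-9}$. Fix $L_0,\dots,L_i$ for which $A$ is hard.

Replace $e$ by true noise, at cost $p^{-M}$ by Claim 5.1. For each $u$ and each coordinate $r$, equation (4) now reads
$$\big(Z_{i+1}(u,y)_r\big)_y=As+e,\qquad\text{where }s(j,a)=Z_i(u,j,a)_r.$$
Different pairs $(u,r)$ have independent secrets and independent noise. Replace these $2^{O(n)}$ vectors, one at a time, by uniform vectors. This gives hybrid $i+1$.

Each reduction computes the later levels and the truth table in size $2^{O(n)}$, and each replacement costs at most $2^{-n^{c+8}}$. Since $M\ge\log^2n$, the total over all $t$ levels is less than $1/n$. This proves Theorem 3.3. ∎

## 6 Certified generators rule out compression

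### 6.1 The lower bounds

We view a function of $\ell\le n$ bits as a function of $n$ bits by adding unused variables.

**Lemma 6.1.** *Let $c\ge1$, let $n$ be large, and let $m\ge\log n$, $\ell\le n$ and $\epsilon<2^{-\ell}$. Consider an $(m,\ell)$-certified generator of security $(2^{n^{c+1}},1/n)$. No randomized algorithm running in time $2^{n^c}$ compresses every function in the support of Real to size $2^{m/2}$ with error $\epsilon$.*

*Proof.* Suppose one does. Consider the test that runs it and checks the size and error of its output. This test has circuit size $2^{O(n^c)}$ and accepts Real with probability at least $2/3$.

Suppose the test accepts $f$. Some setting of the unused variables leaves error less than $2^{-\ell}$, and therefore no error. So $f$ has a circuit of size $O(2^{m/2})$.

There are $2^{O(m2^{m/2})}$ such functions. By the entropy condition, their total probability under Ideal is less than $1/n$. The test thus contradicts indistinguishability. ∎

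Let $\mathcal C_{n,a}$ be the class of $n$-variate functions with $\mathsf{AC}^0[p]$ circuits of depth $d_0$ and size $n^a$.

**Theorem 6.2** (Hardness of compression). *Under each assumption below there is $\beta>0$ such that, for every $c\ge1$, there is an $a$ for which the corresponding statement holds for all large $n$. Algorithms are randomized and run in time $2^{n^c}$.*

1. *Under Assumption A, no algorithm exactly compresses $\mathcal C_{n,a}$ to size $2^{n^\beta}$.*
2. *Under Assumption B, for $\log^2n\le J\le n+1$, no algorithm compresses $\mathcal C_{n,a}$ to size $2^{\beta J/\log J}$ with error $2^{-J}$. In particular, none exactly compresses it to size $2^{\beta n/\log n}$.*

*Proof.* Use the generators with $c+1$ in place of $c$, and apply Lemma 6.1.

For the first statement, take $m=\lfloor n^{1/C}\rfloor$ in Theorem 3.3, and $\beta=1/(2C)$.

For the second, take $m=\lfloor J/(2C\log J)\rfloor$ in Theorem 3.2, and $\beta=1/(5C)$. For large $n$ we have $m\ge\log n$ and $\ell\le J/2\le n$, as the lemma requires. ∎

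### 6.2 Application: Circuit minimization and exact learning

**Corollary 6.3.** *Under Assumption B there is $\beta>0$ such that, for every $c\ge1$, there is an $a$ for which neither of these tasks has a randomized algorithm running in time $2^{n^c}$:*

1. *distinguishing truth tables in $\mathcal C_{n,a}$ from those of general circuit complexity above $2^{\beta n/\log n}$;*
2. *exactly learning $\mathcal C_{n,a}$ from membership and equivalence queries, with circuits of size at most $2^{\beta n/\log n}$ as hypotheses.*

*Under Assumption A, the same holds with size $2^{n^\beta}$.*

*Proof.* Real is supported on $\mathcal C_{n,a}$. By the count in Lemma 6.1, Ideal exceeds the stated complexity with probability at least $1-1/n$. So an algorithm for the first task would distinguish them.

For the second task, both kinds of queries can be answered from the truth table in time $2^{O(n)}$. A learner would give an exact compressor running in time $2^{n^{c+1}}$, contrary to Theorem 6.2. ∎

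## 7 Learning to exponentially small error

This section is unconditional. It shows that the exponent in Theorem 6.2(2) is optimal up to a factor of $\mathrm{polylog}\,n$.

**Theorem 7.1.** *Fix $p$ and $d$. There is a randomized algorithm that, given $n\le s$, $0<\epsilon\le1/2$, and membership queries to a function $f:\{0,1\}^n\to\{0,1\}$ with an $\mathsf{AC}^0[p]$ circuit of depth $d$ and size $s$, runs in time*
$$(s/\epsilon)^{O(\log^{2d+2}s)}$$
*and, with probability at least $2/3$, prints a circuit of error at most $\epsilon$ under the uniform distribution.*

For $E\subseteq\{0,1\}^\ell$, let $\mathrm{cl}_r(E)$ be the set of common zeros in $\{0,1\}^\ell$ of the polynomials over $F$ of degree at most $r$ that vanish on $E$.

**Lemma 7.2** ([NW15]). $\displaystyle|\mathrm{cl}_r(E)|\le|E|\cdot2^\ell\Big/\binom{\ell}{\le r}$.

*Proof.* Let $Y=\mathrm{cl}_r(E)$. Under a graded monomial order, the standard monomials of the vanishing ideal of $Y$ form a down-closed family of $|Y|$ multilinear monomials. By the Harris–Kleitman inequality, two down-closed families are positively correlated. So at least $|Y|\binom\ell{\le r}/2^\ell$ of these monomials have degree at most $r$. They are linearly independent on $Y$, and hence on $E$ by the definition of the closure. Their number is therefore at most $|E|$. ∎

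**Lemma 7.3** (Predicting one value). *Let $2r+D<\ell$. There is a $2^{O(\ell)}$-time procedure that receives $y\in\{0,1\}^\ell$ and the values of $g:\{0,1\}^\ell\to F$ at all other points, with the following guarantee. If $g$ agrees outside $E$ with a polynomial $g^\circ$ of degree at most $D$, and $y\notin\mathrm{cl}_r(E)$, then it returns $g(y)$.*

*Proof.* Solve a linear system for multilinear polynomials $V$ and $H$, of degrees at most $r$ and $r+D$, such that $V(y)=1$ and $Vg=H$ away from $y$. Return $H(y)$, or 0 if there is no solution.

By hypothesis, some $V^*$ of degree at most $r$ vanishes on $E$ and has $V^*(y)=1$. So $y\notin E$, and $(V^*,V^*g^\circ)$ gives a solution.

For any solution, $V^*(H-Vg^\circ)$ vanishes away from $y$ and has degree less than $\ell$. A nonzero function supported at one point of the cube has degree $\ell$. Hence this product also vanishes at $y$, which gives $H(y)=g^\circ(y)=g(y)$. ∎

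*Proof of Theorem 7.1.* We may assume that $s$ is large. Put $J=\lceil\log(s/\epsilon)\rceil$.

By [Raz87, Smo87], there is a random Boolean-valued polynomial over $F$ of degree $O(\log^ds)$ that agrees with $f$ on each input with probability at least $3/4$. Take the majority of $O(J)$ independent copies and fix the randomness. This gives a polynomial $P$ of degree $O(J\log^ds)$ that differs from $f$ on at most a $2^{-4J}$ fraction of inputs. The algorithm does not need to find $P$.

We use the design from [CIKK16]. Let $q$ be the least power of $p$ with $q\ge n$, and choose distinct $\xi_1,\dots,\xi_n\in\mathbb F_q$. For $y\in\{0,1\}^\ell$, with $\ell$ chosen below, and $z:[n]\times\mathbb F_q\to\{0,1\}$, define
$$A_y(\xi)=\sum_{i=1}^\ell y_i\xi^{i-1},\qquad\varphi_z(y)=\big(z(j,A_y(\xi_j))\big)_{j\in[n]}.$$
Each coordinate of $\varphi_z$ is a function of $\log_pq$ linear forms in $y$ over $F$, so it has degree $O(\log n)$. Thus $P\circ\varphi_z$ has degree at most some $D$ with $D+2\le BJ$, where $2\le B=O(\log^{d+1}s)$ is an integer independent of $\ell$.

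Set $\ell=B^2J$ and $r=\lfloor(\ell-D-1)/2\rfloor$. The entropy estimate for binomial coefficients gives
$$2^{-\ell}\binom\ell r\ge\frac{2^{-(D+2)^2/\ell}}{\ell+1}\ge\frac{2^{-J}}{\ell+1}\ge2^{-2J}.$$

Let $E_z$ be the set on which $f\circ\varphi_z$ and $P\circ\varphi_z$ differ. For uniform $z$, each $\varphi_z(y)$ is uniform, so $\mathbb E|E_z|\le2^{\ell-4J}$. By Lemma 7.2, for independent uniform $y$ and $z$,
$$\Pr[y\in\mathrm{cl}_r(E_z)]\le2^{-2J}\le\epsilon/3.\tag{6}$$

The learner chooses $y$ and $z$ uniformly. On input $x$, its hypothesis overwrites the $n$ entries $z(j,A_y(\xi_j))$ with the bits of $x$, obtaining $z_x$. It then uses Lemma 7.3 to predict $f(\varphi_{z_x}(y))=f(x)$, and outputs 1 exactly when the prediction is 1.

For $y'\ne y$, the polynomials $A_y$ and $A_{y'}$ agree at fewer than $\ell$ points. So $f(\varphi_{z_x}(y'))$ depends on fewer than $\ell$ bits of $x$. The learner tabulates all these functions with at most $2^{2\ell}$ queries. Its running time and the size of its hypothesis are $2^{O(\ell)}$.

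For uniform $x$, the table $z_x$ is uniform and independent of $y$. By (6), the expected error is at most $\epsilon/3$. Markov's inequality completes the proof. ∎

## 8 Conclusions

Under Assumption B, the logarithm of the best efficiently achievable circuit size for $\mathsf{AC}^0[p]$ is proportional to $\log(1/\epsilon)$, up to polylogarithmic factors. The quasipolynomial compression obtained from natural lower bounds therefore depends on being allowed to make errors.

Three questions remain.

- The question in [CIKK16] was also asked for $\mathsf{AC}^0$. We do not settle that case, since both verifiers add polynomially many symbols.
- For exact compression, our exponent is a factor $O(\log n)$ below Srinivasan's upper bound. Is size $2^{\Omega(n)}$, or even $2^{(1-o(1))n}$, necessary?
- Our nearly exponential bound uses growing sparsity. Does it follow from constant sparsity, or from ordinary LPN?
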